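# Discrete-Valued Communication with a Learned Codebook: Sharp Generalization Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular networks can be made to communicate in symbols by cutting each message into $G$ heads of dimension $d$ and rounding every head to one of $L$ shared codewords. The main theorem of Liu et al. (2021) bounds the generalization gap of each discrete message by a quantity of order $\sqrt{G\ln L/n}$. It assumes that the codebook is fixed before the $n$ examples are drawn, whereas the method learns the codebook from those examples. We remove this assumption. For $d\ge4$, the worst-case gap with $r$ trained codewords has order $\sqrt{(1+dr\ln((r+1)G))/n}$, truncated at one. The term $G\ln L$ is therefore unnecessary, even when the whole codebook is trained. Narrow heads obey different laws. For a fully trained codebook, the sharp numerator is $L\ln(1+G/L)$ when $d=1$ and $L\ln(2G)$ when $d=2$. When $d=3$, it changes from $L\ln(2G)$ for small codebooks to $LG\ln(2G)$ for large ones, and our bounds leave a gap between these two regimes. We also bound the total loss and allow a trained encoder.

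## 1 Introduction

A finite vocabulary limits what the parts of a network can say to one another, and one expects this limit to protect against overfitting. Choosing the vocabulary from data works in the opposite direction, because the boundaries between symbols can adapt to accidents of the sample. A theory of discrete communication has to account for both effects.

Discrete-Valued Neural Communication (DVNC; Liu et al., 2021) quantizes the messages of graph networks, transformers and modular recurrent networks, using several heads and one codebook. Its main guarantee covers the first effect. A fixed codebook produces at most $L^G$ messages, and a union bound over them gives the complexity term $G\ln L$. In the method itself, the codebook is initialized by $k$-means and then trained. We determine what this training costs, and reach two conclusions:

- **Heads are cheap when the codebook is shared.** The complexity is at most of order $dL\ln(LG)$, and this is optimal for $d\ge4$. With $L$ and the message length $m=dG$ held fixed, it decreases as the number of heads grows large.
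- **Narrow heads are cheaper than their parameter count suggests.** Fix $G$ and let $L$ grow. The complexity has order $G$ for $d=1$, $L\ln(2G)$ for $d=2$, $LG\ln(2G)$ for $d=3$, and $dL\ln L$ for $d\ge4$.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 examines the roles of training and sharing. Extensions are in Appendix A and all proofs are in Appendix B.

## 2 Learned Codebooks and Theoretical Analysis

**Discretization with a shared codebook.** Let $L\ge2$ and $G,d\ge1$, and put $m=dG$. A codebook is a tuple $e=(e_1,\dots,e_L)$ of vectors in $\mathbb R^d$. For $s\in\mathbb R^d$, let $o_e(s)$ be the smallest index $j$ minimizing $\|s-e_j\|$. A message $h=(s_1,\dots,s_G)\in\mathbb R^m$ has one segment in each head and is discretized to
$$q_e(h)=(e_{o_e(s_1)},\dots,e_{o_e(s_G)}).$$
We call the sets $q_e^{-1}(Q)$, for $Q\in\mathbb R^m$, the *cells* of $e$.

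Let $\phi:\mathbb R^m\to\mathbb R$ represent the downstream network and its loss, and put $\phi_Q(z)=\mathbf 1\{z=Q\}\phi(z)$. For iid messages $h,h_1,\dots,h_n$ and a family $E$ of codebooks, define
$$\Delta_n(E)=\sup_{e\in E}\ \sup_Q\ \sup_{\phi:\,|\phi(Q)|\le1}\left|\mathbb E\,\phi_Q(q_e(h))-\frac1n\sum_{i=1}^n\phi_Q(q_e(h_i))\right|.$$
Allowing $|\phi(Q)|\le\alpha$ multiplies this quantity by $\alpha$. Theorem 1 of Liu et al. (2021) states that, for one fixed $e$ and with probability at least $1-\delta$,
$$\Delta_n(\{e\})\le\sqrt{\frac{G\ln L+\ln(2/\delta)}{2n}}.\tag{1}$$

Let $\varepsilon(E)$ be the best possible right-hand side for the family $E$. That is, $\varepsilon(E)$ is the infimum of those $t$ for which $\Pr(\Delta_n(E)>t)\le\delta$ under every distribution of $h$. Write
$$\rho(\kappa)=\min\left\{1,\sqrt{\frac{\kappa+\ln(1/\delta)}{n}}\right\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Upper bounds hold for all $\delta\in(0,1)$, and lower bounds for all $\delta\in(0,1/60]$.

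**Theoretical analysis.** Two facts explain why the number of messages drops out. First, a given codebook has at most $n$ cells that contain training examples, so selecting a cell carries little information. Second, all heads use the same parameters, so adding heads only increases the number of segments on which those parameters act. The lower bounds show that the remaining cost is real. Table 1 summarizes the results.

*Table 1: The complexity $\kappa$ for which $\varepsilon(E)\asymp\rho(\kappa)$. Bound (1) has $G\ln L$ in place of $\kappa$ and covers only the first row.*

| Codebook | Head dimension | Sharp $\kappa$ |
|---|---|---|
| fixed | any | $1$ (known; see Section 3) |
| $r$ codewords trained | $d\ge4$ | $1+dr\ln((r+1)G)$ |
| fully trained | $d\ge4$ | $dL\ln(LG)$ |
| fully trained, $L\ge(2G)^{G^2}$ | $d=3$ | $LG\ln(2G)$ |
| fully trained, $L\le(2G)^{O(1)}$ | $d=3$ | $L\ln(2G)$ |
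| fully trained | $d=2$ | $L\ln(2G)$ |
| fully trained | $d=1$ | $L\ln(1+G/L)$ |

**Theorem 1** *(with trained codewords).* Let $0\le r\le L$. Let $E_r$ consist of the codebooks whose first $r$ codewords are arbitrary and whose other codewords have prescribed values. Then, for every $d$,
$$\varepsilon(E_r)\lesssim\rho\big(1+dr\ln((r+1)G)\big).$$
If $d\ge4$, the reverse inequality holds for a suitable choice of the prescribed values. In particular,
$$\varepsilon(E_L)\asymp\rho\big(dL\ln(LG)\big)\qquad(d\ge4).$$

**Theorem 2** *(with narrow heads).* For a fully trained codebook:

1. If $d=1$, then $\varepsilon(E_L)\asymp\rho(L\ln(1+G/L))$.
2. If $d=2$, then $\varepsilon(E_L)\asymp\rho(L\ln(2G))$.
3. If $d=3$, then $\rho(\kappa_-)\lesssim\varepsilon(E_L)\lesssim\rho(\kappa_+)$, where
$$\kappa_-=L\min\Big\{G\ln(2G),\sqrt{\ln(2G)\ln(LG)}\Big\},\qquad \kappa_+=L\min\{G\ln(2G),\ln(LG)\}.$$

In part 3, both quantities equal $LG\ln(2G)$ when $L\ge(2G)^{G^2}$. Both have order $L\ln(2G)$ when $L$ is at most a fixed power of $2G$.

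The upper bounds apply to every procedure that selects $e$, $Q$ and $\phi$ from the sample. They need no margin, no Lipschitz constant, and no bound on the norms of messages or codewords.

The three-dimensional lower bound needs a special construction. We arrange the segments so that a single codeword changes the codes of order $\ln(2G)$ messages in each of order $G$ heads, and so that different codewords can do this nearly independently. The upper bound for $d=2$ shows that this is impossible in the plane.

## 3 Related Works

**Guarantees for discrete communication.** Liu et al. (2022) give a one-sided form of (1) and extend it to a pool of bottlenecks, still with fixed codebooks. For a fixed codebook, $\Delta_n$ is the $\ell_\infty$ error of an empirical distribution. Its worst-case order is known to be $n^{-1/2}$ for every alphabet size (Kontorovich and Painsky, 2024; Cohen et al., 2026), so the case $r=0$ of Theorem 1 is not new. Futami and Fujisawa (2025) treat learned codebooks in VQ-VAEs through information-theoretic upper bounds on the expected gap in reconstruction loss.

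**Capacity of nearest-neighbour partitions.** Counting Voronoi partitions by signs of polynomials goes back to Inaba et al. (1994). Anthony (2026) shows that classifiers with $L\ge3$ prototypes have VC dimension $\Theta(dL\ln L)$ for $d\ge4$. His lower bound combines the half-space theorem of Csikós et al. (2019) with the reflection construction of Gunn and Kuncheva (2019). These ideas settle the single-head case of our problem, and we reuse them.

**Examples with several parts.** Sabato and Tishby (2012) prove that bags of $G$ instances increase VC dimension by a factor $O(\ln(2G))$, and that this is tight for one half-space. This essentially covers $L=2$, and our Lemma 2 extends their device of allocating a location to each subset. Combining their count with the single-head count and a union over messages would give $G\ln L+dL\ln(LG)$. Theorem 1 removes the first term and shows that the second is optimal jointly in all parameters for $d\ge4$. Theorem 2 goes below that bound and, to our knowledge, its dependence on $G$ and $L$ is new. Our recursive grid is in the spirit of the rectangle systems of Pach and Tardos (2013). The random covering that follows it resembles arguments of Eisenstat and Angluin (2007) and Eisenstat (2009).

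## 4 Analysis and Ablations

We report no experiments. The following two statements examine the ingredients of the method mathematically.

**Ordinary training breaks the fixed-codebook bound.** One might hope that (1) survives for a codebook chosen by $k$-means. It does not.

**Proposition 1.** Let $n\ge3$ be odd, $L=2$, $G=1$ and $d=n^3+1$. There is a distribution for which the following holds with probability at least $1-\frac1{2n}-2\exp(-n/8)$. Every minimizer $e$ of $\sum_i\|h_i-q_e(h_i)\|^2$ has a cell of empirical mass at least $1/4$ and probability at most $n^{-2}$.

**Sharing is what makes heads cheap.** The proof of (1) gives the same value whether or not the heads share their codebook. Once codebooks are trained, the two designs separate.

**Proposition 2.** Let $d\ge4$, and give each head its own trained codebook of size $L$. Then the analogue of $\varepsilon(E_L)$ is $\gtrsim\rho(mL\ln L)$.

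With sharing, the rate is $\rho((m/G)L\ln(LG))$. Sharing thus reduces the complexity by a factor at least of order $G\ln L/\ln(LG)$.

## 5 Discussion

The gap of an individual message is governed by the freedom to move the boundaries between symbols. A shared codebook keeps this freedom small even when the number of messages is exponentially large.

**Limitations.** We have not determined the rate for $d=3$ and intermediate $L$. The lower bounds are worst-case statements about uniform convergence, and a particular algorithm or distribution may do better. Like (1), Theorems 1 and 2 concern one message at a time and a fixed encoder. Appendix A lifts both restrictions. There a term $L^G$ becomes unavoidable for the total loss, and we do not claim that the dependence on the encoder is sharp.

**Social impact.** The results are mathematical, and we foresee no direct societal consequences.

## References

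- Anthony, M. (2026). Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.
- Bartlett, P., Maiorov, V., Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36.
- Cohen, D., Kontorovich, A., Livshitz, Y. (2026). Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509.
- Csikós, M., Mustafa, N., Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.
- Dobkin, D., Gunopulos, D. (1995). Concept learning with geometric hypotheses. *COLT*.
- Eisenstat, D. (2009). $k$-fold unions of low-dimensional concept classes. *Inf. Process. Lett.* 109.
- Eisenstat, D., Angluin, D. (2007). The VC dimension of $k$-fold union. *Inf. Process. Lett.* 101.
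- Futami, F., Fujisawa, M. (2025). Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. *NeurIPS*.
- Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gunn, I., Kuncheva, L. (2019). Bounds for the VC dimension of 1NN prototype sets. arXiv preprint.
- Inaba, M., Katoh, N., Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*.
- Kontorovich, A., Painsky, A. (2024). Distribution estimation under the infinity norm. arXiv:2402.08422.
- Liu, D., Lamb, A., Kawaguchi, K., Goyal, A., Sun, C., Mozer, M., Bengio, Y. (2021). Discrete-valued neural communication. arXiv:2107.02367.
- Liu, D., Lamb, A., Ji, X., Notsawo, P., Mozer, M., Bengio, Y., Kawaguchi, K. (2022). Adaptive discrete communication bottlenecks with dynamic vector quantization. arXiv:2202.01334.
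- Pach, J., Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *JAMS* 26.
- Sabato, S., Tishby, N. (2012). Multi-instance learning with any hypothesis class. *JMLR* 13.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Additional theorems for the total loss and the encoder

Give each message a label $y\in\{0,1\}$, with the pairs $(h_i,y_i)$ iid, and put
$$\Gamma_n=\sup_{e\in E_L}\ \sup_{|\psi|\le1}\left|\mathbb E\,\psi(q_e(h),y)-\frac1n\sum_{i=1}^n\psi(q_e(h_i),y_i)\right|.$$
Define $\varepsilon_{\rm tot}$ from $\Gamma_n$ as $\varepsilon(E)$ was defined from $\Delta_n(E)$.

**Theorem 3** *(total loss).* We have $\varepsilon_{\rm tot}\lesssim\rho(L^G+dL\ln(LG))$. The reverse inequality holds if $G\ge2$ or $d\ge4$.

**Theorem 4** *(with a trained encoder).* Let $h=h_\theta(x)$ be the output of a ReLU network with $W$ parameters, $U$ units and $\Lambda$ layers, the last of them linear. Let the pairs $(x_i,y_i)$ be iid, and include $\theta$ in the suprema defining $\Delta_n(E_L)$ and $\Gamma_n$. With probability at least $1-\delta$ each, these gaps are $\lesssim\rho(\kappa)$ and $\lesssim\rho(L^G+\kappa)$ respectively, where
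$$\kappa=W\Lambda\ln(2U)+(W+dL)\ln(\Lambda LG).$$

Theorem 3 of Liu et al. (2021) also allows a trained codebook and encoder, but its bound contains the Lipschitz constant of the gap as a function of $(e,\theta)$. That constant is infinite whenever the empirical loss jumps at a change of code while the expected loss stays continuous. The bounds above have no such term.

## B Proofs

Let $V(E)$ be the VC dimension of the class of all cells of all codebooks in $E$, and let $V=V(E_L)$. The *trace* of a set on a sample is the set of sample points it contains. All our classes are semialgebraically parametrized, so the suprema are measurable after completing the probability space.

### B.1 Tools

We use four published facts.

**(F1)** If $N\ge p$, then $N$ polynomials of degree at most $b$ in $p$ real variables take at most $(22bN/p)^p$ sign patterns in $\{-,0,+\}^N$. This is Warren's bound in the form of Goldberg and Jerrum (1995).

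**(F2)** A class of VC dimension at most $v$ has at most $\sum_{j\le v}\binom Nj$ traces on $N$ points. For $N\ge v\ge1$, this sum is at most $(3N/v)^v$. This is the Sauer–Shelah lemma.

**(F3)** For a class of VC dimension $v\ge1$, the expected largest difference between empirical and true measure is $\lesssim\sqrt{v/n}$. On any $n$ points with independent uniform signs $\zeta_i$, its traces $T$ satisfy $\mathbb E\max_T\sum_{i\in T}\zeta_i\lesssim\sqrt{vn}$ (Vershynin, 2018, Theorem 8.3.23 and its proof).

**(F4)** Intersections of at most $f$ half-spaces have VC dimension at most $2f+1$ in $\mathbb R^2$ (Blumer et al., 1989), at most $4f$ in $\mathbb R^3$ (Dobkin and Gunopulos, 1995), and $\gtrsim df\ln f$ in $\mathbb R^d$ for $d\ge4$ (Csikós et al., 2019). On a finite set we may shift the boundaries so that they contain none of the points.

Since $\log_2x\le x$, for all $A,B>0$ and $n\ge1$ we also have
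$$A\log_2\frac{Bn}{A}\le\frac n8+A\log_2(8B),\qquad \log_2(n+1)\le\frac n8+4.\tag{2}$$

**Lemma 1.** For a class of sets of VC dimension $v\ge1$, the worst-case $(1-\delta)$-quantile of the uniform deviation is $\lesssim\rho(v)$. It is $\gtrsim\rho(v)$ if $\delta\le1/60$ and some member of the class is neither empty nor the whole space.

*Proof.* This is standard, and we include the argument. The upper bound follows from (F3) and McDiarmid's inequality.

For the lower bound, first suppose $v\ge2$. Take the uniform distribution on $u=\min(v,2n)$ shattered points, with empirical frequencies $\hat p_j$. The deviation is $Z=\frac12\sum_j|\hat p_j-1/u|$. Each centered count $Y$ has variance $\tau^2\ge n/(2u)\ge1/4$, and $\mathbb EY^4\le\tau^2+3\tau^4\le7\tau^4$. Hölder's inequality gives $\mathbb E|Y|\ge\tau/\sqrt7$, so $\mathbb EZ\ge\sqrt{u/(56n)}$. By Cauchy–Schwarz, $\mathbb EZ^2\le u/(4n)$. The Paley–Zygmund inequality now gives $\Pr(Z\ge\mathbb EZ/2)\ge1/56>\delta$.

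Next, put mass $1/2$ on a point inside a member of the class and mass $1/2$ on a point outside it. The deviation is then at least $|\sum_i\zeta_i|/(2n)$. Split the signs into $j=\min\{n,\lfloor\ln(1/\delta)/3\rfloor\}\ge1$ groups, each of size at least $n/(2j)$. By Paley–Zygmund applied to its square, and by symmetry, each group sum is at least $\frac12\sqrt{n/(2j)}$ with probability at least $3/32$. So the deviation is $\gtrsim\sqrt{j/n}$ with probability at least $(3/32)^j>\delta$.

The larger of the two bounds is $\gtrsim\rho(v)$, and the second suffices when $v=1$. ∎

Since $\Delta_n(E)$ is exactly the uniform deviation over cells, it remains to estimate $V(E)$.

### B.2 Proof of Theorem 1

**Upper bound.** If $r=0$, the cells are disjoint and $V(E_0)\le1$. Let $r\ge1$, and suppose that $n\ge d$ messages are shattered.

The code of a segment $s$ is determined by comparing its squared distances to the $r$ trained codewords and to its best prescribed codeword, if there is one. That prescribed codeword depends only on $s$. All $nG$ codes are therefore determined by the signs of at most $nGr(r+1)/2$ quadratic polynomials in $dr$ variables. By (F1), there are at most
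$$\Pi=\left(\frac{22\,nG(r+1)}d\right)^{dr}\tag{3}$$
arrays of codes.

Each array partitions the sample into at most $n$ parts, and the trace of a cell is either empty or one of these parts. Hence $2^n\le(n+1)\Pi$. By (2),
$$\tfrac34n\le4+dr\log_2\big(176\,Gr(r+1)\big).$$
Thus $V(E_r)\lesssim1+dr\ln((r+1)G)$.

**Lower bound.** For $r=0$, take distinct codewords and apply Lemma 1. For $r\ge1$, put $f=\min(r,L-1)$ and $e_L=0$.

For $a\ne0$, a segment $s$ is strictly closer to $0$ than to $2a/\|a\|^2$ exactly when $\langle a,s\rangle<1$. So, on a finite set of segments, the region coded by $e_L$ can realize any intersection of $f$ open half-spaces that contain the origin and have no segment on their boundaries. We place all unused codewords, including the other prescribed ones, far away. The constructions below use the cell $q_e^{-1}(0)$.

**Lemma 2.** If $d\ge2$, then $V(E_r)\ge f\lfloor d/2\rfloor(1+\lfloor\log_2G\rfloor)$ for this choice of prescribed codewords.

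*Proof.* Let $u=\lfloor d/2\rfloor$, $k=1+\lfloor\log_2G\rfloor$ and $\gamma(t)=(t,t^2,\dots,t^d)$. Take $fu$ blocks of $k$ messages. Assign a different positive integer $z(\beta,A)$ to each block $\beta$ and subset $A\subseteq[k]$. Message $i$ of block $\beta$ has the $2^{k-1}\le G$ segments $\gamma(z(\beta,A))$ with $A\ni i$. Its other segments are zero.

Choose any subsets $A_\beta\subseteq[k]$, and divide the $fu$ integers $z(\beta,A_\beta)$ into $f$ groups $Z$ of size $u$. The polynomial $\prod_{z\in Z}(t-z)^2-\frac12$ is an affine function of $\gamma(t)$. It is negative on $Z$ and positive at every other integer, including zero. The resulting $f$ half-spaces exclude message $i$ of block $\beta$ exactly when $i\in A_\beta$. So all $fuk$ messages are shattered. ∎

For $d\ge4$, take the shattered set from (F4) and translate one of its points to the origin. The other points are shattered by intersections that contain the origin. Put each of them in the first head of a message whose other segments are zero. This gives $V(E_r)\gtrsim df\ln f$.

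Together with Lemma 2, we obtain $V(E_r)\gtrsim df\ln(2fG)$. Since $r+1\le3f$, this is $\gtrsim1+dr\ln((r+1)G)$. Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 2 for $d=1$

**Upper bound.** Cells are axis-parallel boxes, so $V\le2G$. This suffices when $G\le L$, because then $G\le L\log_2(1+G/L)$.

Let $G>L$, and suppose that $h_0,\dots,h_n$ are shattered, with segments $s_{ig}$. For each real $\theta$ that is not a segment value, put
$$F_\theta=\{i\in[n]:\theta\text{ lies between }s_{0g}\text{ and }s_{ig}\text{ for some }g\}.$$
A codebook divides the line into at most $L$ intervals. Hence $\{i:q_e(h_i)\ne q_e(h_0)\}$ is a union of fewer than $L$ sets $F_\theta$. By shattering, every subset of $[n]$ is such a union.

We claim that there are at most $3Gj$ distinct sets $F_\theta$ of size $j\ge1$. Such a set is determined by the largest segment value $v<\theta$. Suppose that $v$ occurs in head $g$.

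- If $s_{0g}<\theta$, at most $j$ messages exceed $v$ in that head, so $v$ is among its $j+1$ largest distinct values.
- If $s_{0g}>\theta$, at most $j$ messages are at or below $v$ in that head, so $v$ is among its $j$ smallest distinct values.

This leaves at most $G(2j+1)$ choices of $v$, which proves the claim.

Let $S$ be a uniformly random subset of $[n]$, and let $t\ge1$ be an integer. When $S$ is written as a union as above, the sets of size at most $t$ cover at most $Lt$ elements. A fixed set of size $j$ lies inside $S$ with probability $2^{-j}$. Therefore
$$\frac n2=\mathbb E|S|\le Lt+\sum_{j>t}3Gj^22^{-j}\lesssim Lt+G2^{-t/2}.$$
Taking $t=\lceil2\log_2(1+G/L)\rceil$ gives $n+1\lesssim L\ln(1+G/L)$.

**Lower bound.** Let $J=\min(\lfloor L/2\rfloor,G)$ and $k=\lfloor\log_2(1+G/J)\rfloor\ge1$. Take $J$ blocks of $k$ messages. Since $J(2^k-1)\le G$, we can assign a separate head to every nonempty subset of every block. In head $g$, a message has value $4^g+1$ if it belongs to the subset assigned to that head, and $4^g$ otherwise.

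Given a set $S$ of messages, select the heads assigned to its nonempty intersections with the blocks. Use the codewords $4^g$ and $4^g+1$ for each selected $g$, and fill the codebook with repeats. If $S$ is empty, repeat a single codeword.

For $g<g'$, the midpoint of $4^g+1$ and $4^{g'}$ lies in $(4^{g'-1}+1,4^{g'})$. So the two values of a head receive different codes exactly when that head is selected. The cell containing $(4,4^2,\dots,4^G)$ therefore excludes exactly $S$, and $V\ge Jk$.

If $J=G$, then $Jk=G\ge L\ln(1+G/L)$. Otherwise $J\ge L/3$ and $k\ge\frac12\log_2(1+G/L)$. Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 2 for $d=2$

Lemma 2 gives the lower bound, and Theorem 1 gives the upper bound when $G\ge L$. Let $G<L$, and suppose that $n\ge13L$ messages are shattered.

Fix a codebook. For small $\eta>0$, a sample segment has code $j$ exactly when it belongs to
$$W_j=\{s:\|s-e_j\|^2+j\eta<\|s-e_i\|^2+i\eta\text{ for all }i\ne j\}.$$
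The nonempty $W_j$ are the interiors of convex, possibly unbounded polygons that tile the plane. Their adjacency graph is simple and planar, and different sides of one polygon have different neighbours. If $W_j$ has $f_j$ sides, then $\sum_jf_j\le6L$. The numbers $v_j=2f_j+1$ thus sum to at most $13L$.

A cell with a nonempty trace uses some $u\le G$ of these polygons, which we renumber $1,\dots,u$. Its trace is determined by three pieces of data:

- the map from heads to polygons, with at most $G^G$ choices;
- the list $(v_1,\dots,v_u)$, with at most $2^{13L}$ choices;
- the traces of the $u$ polygons on the at most $nG$ segments.

By (F4) and (F2), the number of choices for the last item is at most
$$\prod_{j=1}^u\sum_{i\le v_j}\binom{nG}i\le\sum_{i\le13L}\binom{nG^2}i\le\left(\frac{3nG^2}{13L}\right)^{13L}.$$
Since $G<L$, we get $2^n-1\le(6G^3n/(13L))^{13L}$. By (2), $n\lesssim L\ln(2G)$, and Lemma 1 applies. ∎

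### B.5 Proof of Theorem 2 for $d=3$

**Upper bound.** In each head, a cell imposes an intersection of fewer than $L$ half-spaces. If $n\ge4L$ messages are shattered, (F4) and (F2) give $2^n\le(3n/(4L))^{4LG}$. Applying (2) with $A=4LG$ and $B=3G$ yields $V\lesssim LG\ln(2G)$. Section B.2 gives $V\lesssim L\ln(LG)$. Hence $V\lesssim\kappa_+$.

**Lower bound.** In a finite product set, a *line in direction $g$* is obtained by fixing every coordinate except the $g$-th. We first realize all lines by balls in $\mathbb R^3$. The boundaries of the balls of one direction pass through a common point, its *anchor*, and no ball has an anchor in its interior.

**Lemma 3.** Let $X=\prod_{g=1}^D\{0,\dots,M_g-1\}$. There are distinct anchors $a_1,\dots,a_D\in\mathbb R^3$ and points $p_x\in\mathbb R^3$, for $x\in X$, with the following property. For every line $\ell$ in direction $g$, some $s_\ell\in\mathbb R^3$ satisfies
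$$\|s_\ell-p_x\|<\|s_\ell-a_g\|\quad(x\in\ell),\qquad \|s_\ell-p_x\|>\|s_\ell-a_g\|\quad(x\notin\ell),$$
and $\|s_\ell-a_{g'}\|>\|s_\ell-a_g\|$ for all $g'\ne g$.

*Proof.* Fix distinct unit vectors $\nu_1,\dots,\nu_D\in\mathbb R^2$, with perpendicular unit vectors $\nu_g^\perp$. Put
$$\Sigma_g=\{\sigma\in\mathbb R^2:\langle\sigma,\nu_g\rangle=1,\ \langle\sigma,\nu_{g'}\rangle<1\text{ for all }g'\ne g\}.$$
This is a relatively open subset of a line, and it contains $\nu_g$.

Suppose a finite set carries a real function $t$ and an $\mathbb R^2$-valued function $\xi$. Say that $\sigma$ *isolates* a subset $Y$ if, for some real $b$ and $c$, the function
$$F=t^2-\langle\sigma,\xi\rangle+bt+c$$
is negative on $Y$ and positive elsewhere.

Let $X_j$ be the product of the first $j$ factors of $X$. By induction on $j$, we construct $t$ and $\xi$ on $X_j$ so that:

1. every line in a direction $g\le j$ is isolated by some $\sigma\in\Sigma_g$;
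2. every singleton is isolated by $\nu_g$, for each $g>j$.

On the one-point set $X_0$, take $t=0$, $\xi=0$, $b=0$ and $c=-1$. Given $t$ and $\xi$ on $X_{j-1}$, and a large number $T$, define
$$t'(x,i)=t(x)+iT,\qquad \xi'(x,i)=\xi(x)+\big(2iTt(x)+i^2T^2\big)\nu_j+iT^{3/2}\nu_j^\perp.$$
For any $\sigma$, write $\mu=1-\langle\sigma,\nu_j\rangle$ and $\omega=\langle\sigma,\nu_j^\perp\rangle$. Then
$$t'^2-\langle\sigma,\xi'\rangle=t^2-\langle\sigma,\xi\rangle+\mu(2iTt+i^2T^2)-i\omega T^{3/2}.\tag{4}$$

*Old lines and singletons.* Suppose that $\sigma\in\Sigma_g$, with $g\ne j$, isolates $Y\subseteq X_{j-1}$ through $F$. Then $\mu>0$. Fix $i_0$ and replace $b$ by $b-2\mu i_0T$. By (4), a suitable new constant term gives
$$F'(x,i)=F(x)+\mu(i-i_0)^2T^2+(i-i_0)\big(2\mu t(x)T+bT-\omega T^{3/2}\big).$$
This equals $F(x)$ when $i=i_0$. For large $T$, it is positive whenever $i\ne i_0$. So $\sigma$ isolates $Y\times\{i_0\}$. This proves property 2, and property 1 for $g<j$.

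*New lines.* Let $\nu_j$ isolate $\{x_0\}\subseteq X_{j-1}$ through $F$. Keep $b$ and $c$, and take $\sigma=\nu_j+bT^{-1/2}\nu_j^\perp$, which lies in $\Sigma_j$ for large $T$. Now $\mu=0$ and $\omega T^{3/2}=bT$, so (4) gives
$$F'(x,i)=F(x)-bT^{-1/2}\langle\nu_j^\perp,\xi(x)\rangle.$$
For large $T$, this has the sign of $F(x)$. So $\sigma$ isolates the line above $x_0$. There are finitely many requirements, so one value of $T$ meets them all. This completes the induction.

*Embedding in $\mathbb R^3$.* For a line $\ell$ in direction $g$, with isolating data $(\sigma,b,c)$, set
$$a_g=(2\nu_g,0),\qquad p_x=\big(\tfrac12\eta^2\xi(x),\ \eta t(x)\big),\qquad s_\ell=\big(\sigma+\tfrac14\eta^2c\,\nu_g,\ -\tfrac12\eta b\big).$$
Expanding the squares gives
$$\|s_\ell-p_x\|^2-\|s_\ell-a_g\|^2=\eta^2F(x)+O(\eta^4),$$
$$\|s_\ell-a_{g'}\|^2-\|s_\ell-a_g\|^2=4(1-\langle\sigma,\nu_{g'}\rangle)+O(\eta^2).$$
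All the required inequalities hold for sufficiently small $\eta>0$. ∎

**Lemma 4.** Let $d=3$ and $K=2^k\le G$, and let $D\ge2$ divide $K$. Let $N=RK^{(D-1)^2}$ for an integer $R\ge1$. If $L\ge17N$, then $V\gtrsim kDN$.

*Proof.* Put $M=K^{D-1}$, so that $N=RM^{D-1}$. Let $X$ consist of $KR$ disjoint copies of $[M]^D$, indexed by $\mathbb Z_D\times[K/D]\times[R]$. Then $|X|=K^DN$. Index the $D$ directions by $\mathbb Z_D$. Apply Lemma 3 with the copy index as one extra coordinate, and discard the anchor and the lines of that extra direction.

*Assigning lines to blocks.* Index the first $K$ heads by pairs $\lambda=(g,u)\in\mathbb Z_D\times[K/D]$. Fix a bijection $\lambda\mapsto A_\lambda$ onto the subsets of $[k]$. A *block* is a triple $\beta=(j,w,z)\in\mathbb Z_D\times[R]\times[M]^{D-1}$, so there are $DN$ blocks.

Let $\ell(\beta,\lambda)$ be the line in copy $(j+g,u,w)$ that has direction $g$ and remaining coordinates $z$. This is a bijection from pairs $(\beta,\lambda)$ to lines. The $D$ lines through a point belong to $D$ different blocks, because they share the value $j+g$ and have different values of $g$.

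*The messages.* We use $n=kDN$ messages $(\beta,i)$, with $i\in[k]$. In head $\lambda=(g,u)$, message $(\beta,i)$ has the segment $s_{\ell(\beta,\lambda)}$ if $i\in A_\lambda$, and $a_g$ otherwise. Let $Q$ have the segment $a_g$ in head $(g,u)$. In the remaining $G-K$ heads, $Q$ and all messages have the segment $a_0$.

For $P\subseteq X$, define
$$T(P)=\{(\beta,i):\ i\in A_\lambda\text{ and }\ell(\beta,\lambda)\cap P\ne\emptyset\text{ for some }\lambda\}.$$
If $|P|\le16N$, form a codebook from the anchors and the points $p_x$ with $x\in P$, filled up with repeats. There is room because $D\le K\le N$. By Lemma 3, $T(P)$ is exactly the set of messages outside $q_e^{-1}(Q)$. So the family $\mathcal T=\{T(P):|P|\le16N\}$ has VC dimension at most $V$. It contains the empty set.

*Fitting random signs.* Give the messages independent uniform signs, and let $S$ be the set of positive messages. Call $\ell(\beta,\lambda)$ *active* if $\{i:(\beta,i)\in S\}=A_\lambda$. Each block has exactly one active line, chosen uniformly and independently of the other blocks.

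Let $P$ be the set of points all of whose $D$ lines are active. Then $T(P)\subseteq S$ and $\mathbb E|P|=|X|K^{-D}=N$.

Condition on a line $\ell$ being active. Each of its $M$ points lies in $P$ with probability $K^{-(D-1)}=1/M$. Two distinct points of $\ell$ lie on $2(D-1)$ other lines, which are all distinct and none of which is in the block of $\ell$. These lines are all active with probability $M^{-2}$ if their blocks are distinct, and with probability zero otherwise. Bonferroni's inequality gives
$$\Pr(\ell\cap P\ne\emptyset\mid\ell\text{ active})\ge1-\binom M2M^{-2}\ge\frac12.$$
Thus a message lies in $T(P)$ with probability at least $1/2$ given that it is positive. Hence $\mathbb E|T(P)|\ge n/4$.

By Markov's inequality, $\Pr(|P|>16N)\le1/16$. Using $T(P)$ when $|P|\le16N$ and the empty set otherwise, we obtain
$$\mathbb E\max_{T\in\mathcal T}\sum_{i\in T}\zeta_i\ge\frac n4-\frac n{16}.$$
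By (F3), the left side is $\lesssim\sqrt{Vn}$. Therefore $V\gtrsim n$. ∎

It remains to choose the parameters. If $G=1$ or $L<17G$, then $\kappa_-\lesssim L\ln(2G)$, and Lemma 2 suffices.

Otherwise, let $K=2^k$ be the largest power of two not exceeding $G$, so that $k\asymp\ln(2G)$. Let $D$ be the largest power of two with $2\le D\le K$ and $17K^{(D-1)^2}\le L$. The value $D=2$ qualifies. Taking $R=\lfloor L/(17K^{(D-1)^2})\rfloor$ gives $L/34\le N\le L/17$. So $V\gtrsim LkD$ by Lemma 4.

- If $D=K$, then $kD\gtrsim G\ln(2G)$.
- If $D<K$, maximality gives $L<17K^{(2D-1)^2}$. Then $\ln(LG)\le2\ln L\lesssim kD^2$, so $kD\gtrsim\sqrt{\ln(2G)\ln(LG)}$.

In both cases $V\gtrsim\kappa_-$, and Lemma 1 completes the proof. ∎

### B.6 Proof of Theorem 3

Fix $e$, and consider the at most $2L^G$ sets of the form $\text{cell}\times\{y\}$. The supremum over $\psi$ is the $\ell_1$ distance between the true and empirical distributions on these sets. Thus $\Gamma_n$ is twice the uniform deviation over their unions, with $e$ ranging over $E_L$. Let $v$ be the VC dimension of this class of unions.

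If $n\ge d$ points are shattered, then $2^n\le2^{2L^G}\Pi$, with $\Pi$ given by (3) for $r=L$. By (2), $v\lesssim L^G+dL\ln(LG)$.

Conversely, $v\ge V$. Also $v\ge L^G$, because one point from each cell of a codebook with distinct codewords forms a shattered set. These bounds match the upper bound for $d\ge4$, by Section B.2. For $d\le3$ and $G\ge2$ they match because $dL\ln(LG)\lesssim L^G$. Now apply Lemma 1. ∎

### B.7 Proof of Theorem 4

We use the layerwise count of Bartlett et al. (1998). Put $p=W+dL$ and fix $n\ge p$ inputs. Once the signs in all earlier layers are fixed, the pre-activations of a layer are polynomials of degree at most $\Lambda$ in $\theta$. By (F1), there are at most $(22\Lambda nU/W)^{W\Lambda}$ activation patterns.

Given a pattern, the codes are determined by at most $nGL^2$ polynomials of degree at most $2\Lambda$ in $(\theta,e)$. The number of arrays of codes is therefore at most
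$$\Pi'=(22\Lambda nU/W)^{W\Lambda}\,(44\Lambda nGL^2/p)^p.$$
Using (2) twice, together with $\Lambda\le U$, we get $\log_2\Pi'\le n/4+O(\kappa)$.

Shattering by cells requires $2^n\le(n+1)\Pi'$, so $n\lesssim\kappa$. Shattering by the unions of Section B.6 requires $2^n\le2^{2L^G}\Pi'$, so $n\lesssim L^G+\kappa$. Now apply Lemma 1. ∎

### B.8 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $h=(\zeta/(4n),u)$, where $\zeta$ is a uniform sign and $u$ is an independent uniform standard basis vector of $\mathbb R^{n^3}$. By a union bound and Hoeffding's inequality, the following holds with the stated probability: the sampled basis vectors are distinct, and the two signs occur $n_1>n_2\ge n/4$ times.

A group of $a$ distinct basis vectors has total squared distance $a-1$ to its centroid. So every split into two nonempty groups costs $n-2$ in these coordinates, and a single group costs $n-1$. The first coordinate contributes zero only for the split by sign. Every minimizer therefore consists of the two centroids of that split, and induces that split on the sample.

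Now consider a message with an unseen basis vector. Its squared distance to the centroid of group $j$ lies between $1+1/n_j$ and $1+1/n_j+1/(4n^2)$. Since $1/n_2-1/n_1\ge4/n^2$, it is assigned to the larger group. The other cell thus has probability at most $n/n^3$ and empirical mass $n_2/n\ge1/4$. ∎

*Proof of Proposition 2.* Section B.2, with one head, provides $\gtrsim dL\ln L$ nonzero points that are shattered by regions coded by $e_L=0$. For each such point and each head, form the message that has this point in that head and zero elsewhere. Zero segments are always coded by $0$, and the $G$ codebooks can be chosen independently. The cells with value $0$ therefore shatter all $\gtrsim GdL\ln L=mL\ln L$ messages. Now apply Lemma 1. ∎
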